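# Block Coordinate Descent on Smooth Manifolds: Optimal Rates for All Block Constants and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Vidal state that cyclic block coordinate descent on a product of $b$ compact manifolds reduces the squared gradient norm to $O(b^3/N)$ in $N$ block updates, even if one block is not Lipschitz smooth. We determine the best possible bound in this setting. If the other blocks have constants $L_1\ge\dots\ge L_{b-1}$ and the initial gap is $\Delta$, a deterministic rescheduling of the same updates attains $\frac{2\Delta}{N}\sum_{i<b}(i+1)L_i$. This is never worse than the bound for greedy selection and can be smaller by a factor of order $b$. We prove a matching lower bound for every choice of constants and per-block costs. It holds even for methods that see the entire restriction of the objective to a block at each call. The same construction settles the optimal rates of cyclic and randomized methods. Some change of algorithm is necessary: we exhibit a cubic polynomial on three circles for which the earlier bound fails from an open set of initial points.

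## 1. Introduction

Our subject is the problem
$$\min_{x\in\mathcal M}F(x),\qquad \mathcal M=\mathcal M_1\times\dots\times\mathcal M_b,\qquad b\ge2. \tag{1}$$
Each $\mathcal M_i$ is a smooth embedded submanifold of a Euclidean space. The objective is continuously differentiable near $\mathcal M$ and bounded below on $\mathcal M$.

A *trial* $U_i(x)$ changes block $i$ of $x$, for instance by exact minimization, majorization minimization, or a Riemannian gradient step. It costs $c_i>0$ and lowers the objective by
$$d_i(x):=F(x)-F(U_i(x)).$$
Block $b$ is the *anchor*, and $U_b$ is exact minimization. Trying blocks $1,\dots,i$ and then minimizing the anchor costs
$$\kappa_i:=c_1+\dots+c_i+c_b.$$
The following method accepts a trial only if its decrease pays for this work.

> **Algorithm 1: Block Coordinate Descent with Restarted Passes**
>
> Input: a point $x^0$ that is minimal in block $b$, a price $\delta>0$, a budget $N\in(0,\infty]$.
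>
> 1. Set $x\gets x^0$, $\nu\gets0$, $i\gets1$.
> 2. While $i<b$ and $\nu+\kappa_i\le N$, compute $U_i(x)$ and do the following.
>    - If $d_i(x)>\kappa_i\delta$, set $x\gets U_b(U_i(x))$, $\nu\gets\nu+\kappa_i$, $i\gets1$.
>    - Otherwise keep $x$ and set $i\gets i+1$.
> 3. Return $\hat x=x$.

Section 2 gives examples, and Sections 3 and 4 compare our results with earlier work. Sections 5–7 state the assumptions and theorems, and Section 8 discusses limitations. Proofs are in the appendices.

## 2. Examples

### 2.1 Blocks of Unequal Difficulty

**Example 1 (Burer–Monteiro Factorization).** Let $F(x)=\sum_{i\ne j}W_{ij}\langle x_i,x_j\rangle$ on a product of unit spheres, with $W$ symmetric. Along a unit-speed great circle in block $i$, the second derivative is at most $L_i=2\sum_{j\ne i}|W_{ij}|$. These weighted degrees can differ greatly, so a good rate should depend on the whole list.

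**Example 2 (Iteratively Reweighted Least-Squares).** For the Geman–McClure loss one minimizes $\sum_j\big(w_jr_j^2+(\sqrt{w_j}-1)^2\big)$ over positive weights and over parameters in compact manifolds, on which each $r_j^2$ depends smoothly [1]. The objective is not Lipschitz smooth in the weights. Their minimizer is $w_j=(1+r_j^2)^{-2}\le1$, so they form a natural anchor.

### 2.2 Failure of Unconditional Cyclic Updates

**Example 3 (A Cubic on Three Circles).** For $x_i=(v_i,y_i)\in\mathbb S^1$, let
$$F=y_1(1-v_2v_3)+y_2(1+v_1v_3)+y_3(1-v_1v_2)+\sum_i y_i^2-\frac12\sum_{i<j}y_iy_j.$$
This adapts Powell's cycling phenomenon [2] to a polynomial on a compact manifold.

**Proposition 1.** *In Example 3, there is a non-empty open set of initial points from which cyclic exact minimization has a unique minimizer at every step, and the Riemannian gradient has norm at least $1$ after every step.*

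## 3. Prior Art on Block Coordinate Descent: From Rates to Optimal Rates

Here $N$ counts evaluated trials and $\Delta$ bounds the initial gap. The $L_i$ are the descent constants of Section 5, and $\Lambda:=\sum_{i<b}L_i$.

**Cyclic Order, Upper Bounds.** In ***2013***, Beck and Tetruashvili [3] obtained global rates for convex problems. Non-convex rates were given by Cai et al. [4] in Euclidean space and by Gutman and Ho-Nguyen [5] on manifolds. In ***2023***, Peng and Vidal [1, Theorem 4] blended exact and gradient steps and exempted block $b$ from Lipschitz smoothness. With the realized decrease bounded by $\Delta$, their statement reads
$$\min_t\|\widetilde\nabla F(x^t)\|^2\le b(b-1)\left(\sqrt{2L_{\max}}+\alpha L'_{\max}\sqrt{\frac{2(b-1)}{L_{\min}}}\right)^2\frac{\Delta}{N}. \tag{2}$$
The extrema are over $i<b$, the $L_i'$ are Euclidean block Lipschitz constants, and $\alpha$ is a retraction constant.

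After a cyclic relabeling of the blocks, Proposition 1 contradicts (2) as stated. The proof of (2) needs a bound on the length of an exact step and a bound on the interaction between blocks, and the hypotheses supply neither. Later work on manifolds includes [6, 7]. The $\widetilde O(\varepsilon^{-2})$ complexity of Li et al. [6] assumes joint smoothness and suitable surrogates.

**Greedy or Random Order, Upper Bounds.** In ***2012***, Nesterov [8] analyzed random selection and Chen et al. [9] introduced maximum block improvement. Rates for greedy rules appear in [10, 11]. Greedy and random rules on manifolds are treated in [12, 13]. In ***2018***, Diakonikolas and Orecchia [14] removed the largest constant from convex randomized rates by minimizing one block after every step. The anchor is their idea. Combined with the usual greedy argument it gives $2b\Lambda\Delta/N$, the best earlier deterministic bound we know under block-wise assumptions alone.

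**Lower Bounds.** In ***2016***, Arjevani and Shamir [15] allowed exact coordinate steps in lower bounds for a restricted class of methods on convex problems. Sun and Ye [16] separated cyclic from randomized coordinate descent on quadratics. In ***2020***, Carmon et al. [17] proved the $\varepsilon^{-2}$ lower bound for non-convex problems with local oracles. Local oracles do not cover global minimization of a block.

## 4. Our Contribution

Take unit costs and $L_b\ge L_1\ge\dots\ge L_{b-1}$, where $L_b$ may be infinite. Up to absolute constants, we show that the optimal squared gradient norm is $\Delta/N$ times the entry below.

| Methods | Optimal factor | All $L_i=1$ | $L_i=i^{-3/2}$ for $i<b$ |
|---|---|---|---|
| Cyclic | $b\sum_{i<b}L_i$ | $b^2$ | $b$ |
| Deterministic | $\sum_{i<b}iL_i$ | $b^2$ | $\sqrt b$ |
| Randomized | $\sum_{i<b}L_i$ | $b$ | $1$ |

- (*Rate*) The deterministic upper bound is new. It improves (2) under weaker hypotheses, and it improves the greedy bound by a factor of order $b$ when $L_i=i^{-3}$. The other two upper bounds follow from known arguments.
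- (*Optimality*) We prove all three lower bounds, for arbitrary constants and costs. They allow unlimited computation within a block.

Acceptance by sufficient decrease is familiar from direct search [18], and our ordering is Smith's scheduling rule [19]. The lower bounds use resisting oracles [20], a chain with hidden directions modeled on [17], and sums of independent chains as in [21]. The new ingredients hide the chain from entire block subproblems and spread each link over many compact blocks without creating stationary points.

## 5. Technical Background

**Notations.** We write $\widetilde\nabla_iF$ for the Riemannian gradient in block $i$, and $(x_{-i},\xi)$ for $x$ with block $i$ replaced by $\xi$. Put $[b]=\{1,\dots,b\}$ and $c(E)=\sum_{i\in E}c_i$, and sum other weights over sets in the same way. The symbol $\asymp$ hides only absolute constants. Matrices carry the Frobenius norm.

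**Smoothness.** Block $i$ has *descent constant* $L_i$ for a retraction $\operatorname{Retr}$ if, for all $x\in\mathcal M$ and $s\in T_{x_i}\mathcal M_i$,
$$F(x_{-i},\operatorname{Retr}_{x_i}(s))\le F(x)+\langle\widetilde\nabla_iF(x),s\rangle+\tfrac{L_i}{2}\|s\|^2. \tag{3}$$
These are the constants called $\widetilde L_i$ in [1, Lemma 1]. Our upper bounds need only the following.

**Assumption 1.** The minimum over block $b$ is always attained. There are $L_1,\dots,L_{b-1}\in(0,\infty)$ such that, at every $x$ that is minimal in block $b$,
$$\|\widetilde\nabla_iF(x)\|^2\le2L_i\,d_i(x)\qquad(i<b). \tag{4}$$

Taking $s=-\widetilde\nabla_iF(x)/L_i$ in (3) proves (4) for a gradient step, and hence for exact minimization. The same substitution covers minimization of a majorizer that has the value and gradient of $F$ at $x_i$ and satisfies (3). To work without an anchor, append a one-point block of cost zero.

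## 6. Convergence Rates

Throughout this section, $\Delta>0$ is at least $F(x^0)-\inf_{\mathcal M}F$. For $\lambda\in[0,\infty)^{b-1}$ define
$$S(\lambda):=c_b\sum_{i<b}\lambda_i+\sum_{i\le j<b}\min\{c_i\lambda_j,c_j\lambda_i\},\qquad S:=S(L_1,\dots,L_{b-1}).$$
If the blocks $i<b$ are ordered by non-increasing $\lambda_i/c_i$, then $S(\lambda)=\sum_{i<b}\kappa_i\lambda_i$.

### 6.1 Known Constants

**Theorem 1.** *Suppose Assumption 1 holds and $0<N<\infty$. Algorithm 1 with $\delta=\Delta/N$ spends at most $N$, and its output satisfies*
$$d_i(\hat x)\le\frac{\kappa_i\Delta}{N}\quad(i<b),\qquad \|\widetilde\nabla F(\hat x)\|^2\le\frac{2\Delta}{N}\sum_{i<b}\kappa_iL_i.$$
*If the blocks are ordered by non-increasing $L_i/c_i$, the last bound is $2S\Delta/N$.*

With unit costs, in any order,
$$2\sum_{i<b}(i+1)L_i\le2b\Lambda\le2b(b-1)L_{\max}.$$
So Theorem 1 is at least as strong as (2) with the second summand in its parentheses deleted. It also bounds the last iterate and needs no compactness.

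**Remark 1 (Several Non-Lipschitz Blocks).** The bound on $d_i$ does not use (4). Suppose block $i$ is minimized exactly and (3) holds with remainder $H\|s\|^{1+\beta}$, where $\beta>0$. Then $\|\widetilde\nabla_iF\|\le d_i/r+Hr^\beta$ for all $r>0$. Hence $\|\widetilde\nabla_iF(\hat x)\|\le2H^{1/(1+\beta)}(\kappa_i\Delta/N)^{\beta/(1+\beta)}$.

### 6.2 Unknown Constants

The order and the price can be learned. Set $\lambda_i(y)=\|\widetilde\nabla_iF(y)\|^2/(2d_i(y))$, with $0/0=0$.

> **Algorithm 2: Adaptive Order and Price**
>
> Compute all trials at $x^0$ and record $x^0$. Then repeat the following stage.
>
> 1. Over the recorded points, let $\hat L_i$ be the largest value of $\lambda_i$ and $\gamma$ the smallest squared gradient norm. Stop if $\gamma=0$.
> 2. Order the blocks $i<b$ by non-increasing $\hat L_i/c_i$.
> 3. Run Algorithm 1 from the latest recorded point with $N=\infty$ and $\delta=\gamma/(8S(\hat L))$. Record its output.

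**Theorem 2.** *Suppose Assumption 1 holds, and let $\theta=c([b])/\min_{i<b}c_i$. For every $\varepsilon>0$ with $\varepsilon^2\le2\Lambda\Delta$, Algorithm 2 records a point with $\|\widetilde\nabla F\|\le\varepsilon$ after spending at most*
$$\frac{8S\Delta}{\varepsilon^2}+c([b])\left(2+\theta\log_2\frac{2\Lambda\Delta}{\varepsilon^2}\right).$$

## 7. Optimality

### 7.1 Block-Wise Smoothness

**Definition 1 (Slice Methods).** A call $(i,x)$, with any $x\in\mathcal M$, costs $c_i$ and returns the whole function $\xi\mapsto F(x_{-i},\xi)$. A method with budget $N$ makes adaptive calls of total cost at most $N$ and then outputs any point of $\mathcal M$. It may be deterministic or randomized. A deterministic method is *cyclic* if its block indices repeat a permutation of $[b]$ fixed in advance.

One call suffices for a gradient step, a line search, a proximal step, or exact minimization with any tie-breaking rule.

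Fix positive costs, $\Delta>0$, and $L_1,\dots,L_b\in(0,\infty]$, at most one of them infinite. The method knows these numbers, the compact manifolds, their retractions, and an initial point. An objective is *admissible* if its initial gap is at most $\Delta$ and it satisfies (3) for every finite $L_i$.

For $\star\in\{\mathrm{cyc},\mathrm{det},\mathrm{rand}\}$, let $\mathcal E_\star(N)$ be the infimum of the bounds on $\|\widetilde\nabla F(\hat x)\|^2$ that methods of that class can guarantee over all such manifolds and admissible objectives. Randomized methods must succeed with probability at least $3/4$. Define
$$\bar L_i:=\min\Big\{L_i,\sum_{j\ne i}L_j\Big\}.$$

**Theorem 3.** *For every $N\ge2c([b])$ we have $\mathcal E_\star(N)\asymp S_\star\Delta/N$, where*
$$S_{\rm cyc}=\sum_{i,j}c_i\bar L_j,\qquad S_{\rm det}=\sum_{i\le j}\min\{c_i\bar L_j,c_j\bar L_i\},\qquad S_{\rm rand}=\sum_ic_i\bar L_i.$$
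*Algorithm 1 attains the deterministic rate. The lower bounds hold simultaneously at all queried points and at the output.*

The hard objectives are $C^\infty$ on products of scaled rotation groups. Their Euclidean block Lipschitz constants are at most $L_i$, so they satisfy the hypotheses of [1, Theorem 4].

The formula for $\bar L_i$ measures the worst-case value of exact minimization. It caps one block's constant at the sum of the others, and no computation within blocks gains more than a further constant factor.

### 7.2 Joint Smoothness

Suppose all $L_i$ are finite and (3) also holds for simultaneous steps in all blocks, with a known constant $J\ge\max_iL_i$. Consider the non-empty *ratio classes*
$$G_j=\{i:4^j\le\bar L_i/c_i<4^{j+1}\},\qquad j\in\mathbb Z. \tag{5}$$

**Theorem 4.** *On this smaller class of objectives, for every $N\ge2c([b])$,*
$$\mathcal E_{\rm det}(N)\asymp\frac{S_J\Delta}{N},\qquad S_J:=\sum_jc(G_j)\min\{J,\bar L(G_j)\}.$$

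Full gradient descent gives the factor $c([b])J$, which is at least $S_J$.

## 8. Conclusion

We replaced the rate of [1] by one that is optimal among deterministic block methods for all smoothness constants and costs. We also determined what a cyclic order loses and what randomization gains.

The guarantee concerns a modified schedule, as Proposition 1 and Theorem 3 show it must. For identical blocks, greedy selection already has the optimal order, and our contribution there is the lower bound. The hard manifolds have dimension growing with $N$ and exponentially with $b$, so better rates remain possible in fixed dimension. Our cost model also excludes structure that lets one maintain all block gradients cheaply. We have not optimized the absolute constants.

## A. Proofs of Main Theorems

### A.1 Proof of Theorem 1

Whenever the loop condition is tested, the following hold by induction:

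- The point $x$ is minimal in block $b$, and $F(x)\le F(x^0)-\nu\delta$.
- The amount spent is $\nu+c_1+\dots+c_{i-1}\le N$.
- For every $j<i$, we have $d_j(x)\le\kappa_j\delta$.

Each trial has positive cost, so the loop ends. If it ends with $i<b$, then $N-\nu<\kappa_i$. For $i\le j<b$ this gives
$$d_j(x)\le F(x)-\inf F\le\Delta-\nu\delta=(N-\nu)\delta<\kappa_j\delta.$$
Thus $d_j(\hat x)\le\kappa_j\delta$ for all $j<b$ in either case. Since $\widetilde\nabla_bF(\hat x)=0$, summing (4) finishes the proof. ∎

### A.2 Proof of Theorem 2

Let $\gamma_0=\|\widetilde\nabla F(x^0)\|^2$, which is at most $2\Lambda\Delta$ by (4). We may assume $\gamma_0>\varepsilon^2$. Consider the stages that begin with $\gamma>\varepsilon^2$.

By (4), $\hat L_i\le L_i$, so $0<S(\hat L)\le S$ and $\delta>\varepsilon^2/(8S)$. A successful pass costs $\kappa_i$ and lowers $F$ by more than $\kappa_i\delta$. All successful passes together therefore cost at most $8S\Delta/\varepsilon^2$.

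Each stage ends with one unsuccessful pass, at a point $y$ where
$$\|\widetilde\nabla F(y)\|^2=2\sum_{i<b}\lambda_i(y)d_i(y)\le2\delta\sum_{i<b}\kappa_i\lambda_i(y).$$
If the last sum is at most $2S(\hat L)$, then $\gamma$ is at least halved. There are at most $1+\log_2(\gamma_0/\varepsilon^2)$ such stages.

Otherwise, since $\sum_i\kappa_i\hat L_i=S(\hat L)$ and $\kappa_i\le c([b])$,
$$c([b])\sum_{i<b}(\lambda_i(y)-\hat L_i)_+>S(\hat L)\ge\Big(\min_{i<b}c_i\Big)\sum_{i<b}\hat L_i.$$
So $\sum_i\hat L_i$ grows by a factor of at least $1+1/\theta\ge2^{1/\theta}$. This sum is initially at least $\gamma_0/(2\Delta)$ and never exceeds $\Lambda$. There are at most $\theta\log_2(2\Lambda\Delta/\gamma_0)$ such stages.

The number of stages is therefore at most $1+\theta\log_2(2\Lambda\Delta/\varepsilon^2)$. The initial pass and each unsuccessful pass cost at most $c([b])$. ∎

### A.3 Proof of Theorems 3 and 4: Upper Bounds

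At most one block has $\bar L_i<L_i$. If there is one, make it the anchor. Otherwise append a trivial anchor. Let $c_a$ be the anchor's cost, and let $\Lambda$ be the sum of the constants of the other blocks. A non-trivial anchor has $\bar L_a=\Lambda$. Minimizing the anchor initially leaves a budget of at least $N/2$.

**Deterministic methods.** For a non-trivial anchor, $c_a\Lambda$ is its diagonal term in $S_{\rm det}$. Hence $S\le S_{\rm det}$ in both cases, and Theorem 1 gives $4S_{\rm det}\Delta/N$.

**Cyclic methods.** In each cycle, minimize the anchor, evaluate all other trials at the resulting point $x$, and accept the best. By (4), the decrease is at least $\|\widetilde\nabla F(x)\|^2/(2\Lambda)$. At least $N/(2c([b]))$ complete cycles fit in the budget. The best such $x$ has squared gradient norm at most $4S_{\rm cyc}\Delta/N$.

**Randomized methods.** As in [14], each round updates a non-anchor block $i$ with probability $L_i/\Lambda$ and then minimizes the anchor. A round has expected cost $S_{\rm rand}/\Lambda$ and expected decrease at least $\|\widetilde\nabla F(x)\|^2/(2\Lambda)$.

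Put $R=\lceil N\Lambda/(16S_{\rm rand})\rceil$. A uniformly chosen point among $x^0,\dots,x^{R-1}$ has expected squared gradient norm at most $2\Lambda\Delta/R\le32S_{\rm rand}\Delta/N$. The $R-1$ rounds have expected cost at most $N/16$. Abort if their cost would exceed $N/2$. Two applications of Markov's inequality give the bound $256S_{\rm rand}\Delta/N$ with probability at least $3/4$.

**Joint smoothness.** Call a ratio class heavy if $\bar L(G_j)>J$. If none is heavy, Lemma 2(b) gives $S_{\rm det}\le12S_J$, and we are done.

Otherwise $L_i\le2\bar L_i$ for all $i$. Indeed, a block with $\bar L_i<L_i$ satisfies $L_i\le J<\bar L([b])=2\bar L_i$. Merge the union $E$ of the heavy classes into one block with constant $J$. Its gradient trial costs at most $2c(E)$, namely one call per member and one more for the new value. Apply Theorem 1 with a trivial anchor. By Lemma 2, the merged problem has
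$$S\le4c(E)J+48\sum_{G_j\text{ not heavy}}c(G_j)\bar L(G_j)\le48S_J.\qquad∎$$

### A.4 Proof of Theorems 3 and 4: Lower Bounds

For Theorem 3 set $J=\infty$.

**Step 1: Parameters.** Partition $[b]$ into groups $G_j$. Use singletons for randomized methods, the classes (5) for deterministic methods, and a single group for cyclic methods. Put
$$C_j=c(G_j),\qquad W_j=\min\{J,\bar L(G_j)\},\qquad w=\sum_jC_jW_j,$$
$$T_j=\Big\lceil\frac{8NW_j}{w}\Big\rceil,\qquad \delta_j=\frac{C_j\Delta}{36N}.$$
For $J=\infty$, the three partitions give $w=S_{\rm rand}$, $w\ge S_{\rm det}/12$ (Lemma 2), and $w=S_{\rm cyc}$. For Theorem 4, $w=S_J$. It suffices to prove a lower bound of order $w\Delta/N$. Since $\sum_jC_jT_j\le8N+c([b])\le9N$,
$$4\sum_j\delta_jT_j\le\Delta. \tag{6}$$

**Step 2: One chain.** We describe the chain of group $j$ and omit that index. Fix two smooth functions on $\mathbb R$:

- $\sigma$ is odd and non-decreasing, vanishes on $[-\frac12,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
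- $\chi$ takes values in $[0,1]$, vanishes on $[-\frac18,\frac18]$, and equals $1$ for $|t|\ge\frac14$.

Then $|\sigma|$ is smooth too. Define
$$g(s,t)=-s_1-\sum_{k=1}^{T-1}\chi(t_k)\big(\sigma(s_k)+|\sigma(s_k)|s_{k+1}\big). \tag{7}$$
On $[-1,1]^{2T}$ we have $|g|\le2T$ and $|\partial g/\partial s_k|\le D$ for an absolute constant $D$.

For each $k\le T$ and each non-empty proper subset $A\subset[b]$, introduce variables $p_{k,A},q_{k,A}\in\mathbb S^{n-1}$. The *$k$-th link* is a hidden pair $(A_k,u_k)$, consisting of such a subset and a unit vector. Write
$$p_k=p_{k,A_k},\quad q_k=q_{k,A_k},\quad s_k=\langle u_k,p_k\rangle,\quad t_k=\langle u_k,q_k\rangle,$$
and set
$$H=8(D+1)\sum_{k,A}\big(1-\langle p_{k,A},q_{k,A}\rangle\big)+g(s,t). \tag{8}$$
The first sum runs over all subsets, so it does not depend on the links.

Each vector occurs in boundedly many terms, and each term involves boundedly many vectors and has bounded first and second derivatives. So there is an absolute constant $\ell$ with the following property. On the product of the unit balls, the Hessian of $H$ has operator norm at most $\ell/2$, and the gradient in any one vector has norm at most $\ell/2$.

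**Step 3: The manifolds.** The owner set $B_z$ of a vector $z$ is $A$ if $z=p_{k,A}$, and $A^c=[b]\setminus A$ if $z=q_{k,A}$. For $z$ in chain $j$ and $i\in B_z$, put
$$\mu_{i,z}=\bar L_i\min\{1,J/\bar L(B_z)\},\qquad r_{i,z}^2=\ell\delta_j/\mu_{i,z}.$$
Let $\mathcal M_i=\prod_{z:\,i\in B_z}r_{i,z}\mathrm{SO}(n)$, where $z$ ranges over all chains. Write its coordinates as $r_{i,z}X_{i,z}$, and define
$$z(x)=\Big(\prod_{i\in B_z}X_{i,z}\Big)e_1,\qquad F=\sum_j\delta_jH_j,$$
with the matrix product in increasing order of $i$. We use the retraction $\operatorname{Retr}_{rX}(rX\Omega)=rXe^\Omega$ for skew-symmetric $\Omega$. The initial point has every $X_{i,z}=I$. The manifolds, retractions and initial point do not depend on the links.

*The initial gap.* The first term of (8) is non-negative and vanishes initially. By (6), the gap is at most $\Delta$.

*Smoothness.* Move along $X_{i,z}e^{\tau\Omega_{i,z}}$ and put $\omega_z=\sum_i\|\Omega_{i,z}\|$. The product rule gives $\|\dot z\|\le\omega_z$ and $\|\ddot z\|\le\omega_z^2$. Hence $|\ddot H_j|\le\ell\sum_z\omega_z^2$, with the sum over chain $j$. By Cauchy–Schwarz,
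$$\ell\delta_j\omega_z^2\le\Big(\sum_{i:\,\Omega_{i,z}\ne0}\mu_{i,z}\Big)\sum_ir_{i,z}^2\|\Omega_{i,z}\|^2.$$
The first factor is always at most $J$, and it is at most $\bar L_i$ if only block $i$ moves. Summing over $z$ and applying Taylor's theorem proves (3) and its joint version.

With the other blocks fixed, $z$ is linear in the coordinate $r_{i,z}X_{i,z}$, with operator norm $1/r_{i,z}$. It stays in the unit ball on the convex hull of $\mathcal M_i$. So the Euclidean block gradient is also $\bar L_i$-Lipschitz there.

*The gradient.* Let $h_z\perp z$ be the spherical gradient of $H_j$ in $z$. For $i\in B_z$, write $z=PX_{i,z}v$ with $P$ orthogonal and $\|v\|=1$. The derivative of $H_j$ along $X_{i,z}\Omega$ is $\langle av^\top,\Omega\rangle$, where $a=X_{i,z}^\top P^\top h_z$ is orthogonal to $v$. The skew-symmetric part of $av^\top$ has squared norm $\|h_z\|^2/2$. This factor therefore contributes $\delta_j^2\|h_z\|^2/(2r_{i,z}^2)$ to the squared gradient norm. Summing,
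$$\|\widetilde\nabla F\|^2=\sum_j\frac{\delta_j}{2\ell}\sum_{z\text{ in chain }j}\min\{J,\bar L(B_z)\}\,\|h_z\|^2. \tag{9}$$

**Step 4: What a slice reveals.** Let $H^{(m)}$ be (8) with only the summands $k\le m$ kept in (7). Call $x$ *quiet beyond $m$* if $|s_k(x)|,|t_k(x)|\le\frac18$ for all $k>m$.

The vectors $p_k$ and $q_k$ have disjoint owner sets, so along a slice one of them is fixed. At a point quiet beyond $m$, each summand $k>m$ thus has $\sigma(s_k)=0$ or $\chi(t_k)=0$ along the whole slice. This gives two facts.

- **(a)** At a point quiet beyond $m$, every slice of $H$ equals the corresponding slice of $H^{(m)}$.
- **(b)** The function $H^{(m)}$ involves only links $1,\dots,m+1$. If $i\notin A_{m+1}$, its block-$i$ slice at $x$ involves link $m+1$ only through the number $s_{m+1}(x)$.

We will maintain a non-decreasing counter $m_j\le T_j$ for each chain, initially zero, with these properties.

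- **(i)** Every queried point, and the output, is quiet beyond the values of the counters at the time it is chosen.
- **(ii)** Every link of chain $j$ has $\bar L(A_k),\bar L(A_k^c)\ge\bar L(G_j)/32$.
- **(iii)** At the end, $\sum_jC_jm_j\le4N$.

These properties imply the theorems. A finished chain, meaning one with $m_j=T_j$ at the end, has $C_jm_j\ge8NC_jW_j/w$. By (iii), the finished chains account for at most half of $w$. In every unfinished chain, (i) gives $|s_{T_j}|\le\frac18$ at all queried points and at the output. At each of these points, Lemma 1, (ii) and (9) yield
$$\|\widetilde\nabla F\|^2\ge\sum_{j\text{ unfinished}}\frac{\delta_jW_j}{320\,\ell}\ge\frac{w\Delta}{23040\,\ell N}. \tag{10}$$

It remains to arrange (i)–(iii). A method chooses at most $M=\lfloor N/\min_ic_i\rfloor+1$ points, including its output. Take $n=256M\sum_jT_j$.

**Step 5: Deterministic methods.** For each $j$, split the calls to blocks of $G_j$ into consecutive batches. A batch closes with the call that brings its cost above $C_j/2$.

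When batch $k\le T_j$ closes, fix link $k$ before answering the closing call. Let $E\subset G_j$ consist of the blocks not called earlier in that batch. Then $c(E)\ge C_j/2$, and (5) gives $\bar L(E)\ge\bar L(G_j)/8$. Lemma 3 supplies $A_k\subset E$ satisfying (ii). Choose $u_k$ orthogonal to $p_{k,A_k}(x)$ and $q_{k,A_k}(x)$ for every point $x$ queried so far, including the current one. This is possible because $n>2M$.

Answer each call with the slice of $\sum_j\delta_jH_j^{(m_j)}$, replacing $s_{m_j+1}$ by zero in any chain where that link is not yet fixed. After answering a call that closes batch $k\le T_j$, set $m_j=k$.

After the output, fix all remaining links by the same rule, counting the output among the points. For the first remaining link of a chain, $E$ avoids the calls of the unfinished batch. For later links, $E=G_j$.

Property (i) holds by orthogonality. Consider a call $(i,x)$ in which $s_{m_j+1}$ was replaced by zero. The link chosen later has $s_{m_j+1}(x)=0$. It also has $i\notin A_{m_j+1}$, because either $i\notin G_j$ or $i$ was excluded from $E$. By (a) and (b), every answer is a true slice of the final $F$. Each closed batch costs more than $C_j/2$, which proves (iii).

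**Step 6: Randomized and cyclic methods.** Here the sets $A_k$ are fixed in advance. For a singleton group $\{i\}$, take $A_k=\{i\}$. For a cyclic method, apply Lemma 3 to $[b]$ in the method's order, obtaining an initial segment $P$. Take $A_k=P$ for odd $k$ and $A_k=P^c$ for even $k$. In both cases Lemma 3 gives (ii). Draw all $u_k$ independently and uniformly from the sphere.

Consider an auxiliary run in which a call $(i,x)$ receives the slice of $\sum_j\delta_jH_j^{(m_j)}$. After the answer, increase $m_j$ by one if $m_j<T_j$ and $i\in A_{m_j+1}$. If the method is undefined on some sequence of answers, let it stop there with an arbitrary fixed output.

Property (iii) holds in this run. For singletons, each increase costs $C_j$. For a cyclic method, the counter increases at most twice per cycle, and at most $2N/c([b])$ cycles are begun.

Fix link $k$ of chain $j$, and condition on the method's random seed and on all other links. By (b), every point chosen while $m_j<k$ depends on $u_k$ only through the earlier numbers $s_k(x)$. The same is true of the event that $m_j<k$ still holds. Apply Lemma 4 to the vectors $p_k(x),q_k(x)$ at these points, padded with $e_1$ to length $2M$. This link violates (i) with probability at most $128M/n$. A union bound shows that (i) holds with probability at least $1/2$.

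On that event, (a) and induction show that the auxiliary run coincides with the true run. By averaging, some fixed choice of the $u_k$ makes (10) hold with probability at least $1/2$ over the seed. This excludes success with probability $3/4$ below the bound (10). ∎

## B. Auxiliary Results

### B.1 Lemma 1 and Its Proof

**Lemma 1.** *If $|s_T|<3/4$, then for some $k$ the spherical gradients of (8) satisfy $\|h_{p_k}\|^2+\|h_{q_k}\|^2\ge1/5$.*

*Proof.* Suppose first that $\sqrt{1-\langle p_k,q_k\rangle^2}\ge1/8$ for some $k$. The first term of (8) has spherical gradient of norm at least $D+1$ in $p_k$, while $g$ contributes at most $D$. Hence $\|h_{p_k}\|\ge1$.

Otherwise, for every $k$,
$$\min_\pm\|p_k\pm q_k\|^2\le2\big(1-\langle p_k,q_k\rangle^2\big)<\tfrac1{32}.$$
So $\big||s_k|-|t_k|\big|<1/4$ for all $k$ in a neighborhood of the point. There, $\sigma(s_k)\ne0$ implies $\chi(t_k)=1$, and all factors $\chi(t_k)$ can be deleted from (7).

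Let $k$ be the least index with $|s_k|<3/4$. Either $k=1$ or $|\sigma(s_{k-1})|=1$. Therefore
$$\frac{\partial g}{\partial s_k}=-1-\sigma'(s_k)\big(1+\operatorname{sgn}(s_k)s_{k+1}\big)\le-1,$$
where the second term is absent if $k=T$.

Apply to both $p_k$ and $q_k$ the unit-speed rotation that turns $p_k$ towards $u_k$ in the plane they span. The first term of (8) stays constant, and $\dot s_k=\sqrt{1-s_k^2}>\sqrt7/4$. The pair $(p_k,q_k)$ moves at speed at most $\sqrt2$. Its squared gradient norm is thus at least $7/32>1/5$. ∎

### B.2 Lemmas 2 and 3 and Their Proofs

For costs $c_i$ and constants $\lambda_i$, put $Q(E)=\sum_{i,i'\in E}\min\{c_i\lambda_{i'},c_{i'}\lambda_i\}$. This quantity is non-decreasing and homogeneous of degree one in $\lambda$.

**Lemma 2.** *(a) For disjoint $E$ and $E'$, we have $Q(E\cup E')\le2Q(E)+2Q(E')$.*

*(b) If $\lambda=\bar L$ and $E$ is a union of ratio classes, then $Q(E)\le12\sum_{G_j\subset E}c(G_j)\bar L(G_j)$.*

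*Proof.* Part (a) follows from
$$Q(E)=\int_0^\infty c\big(\{i\in E:\lambda_i/c_i>\rho\}\big)^2\,d\rho.$$
For (b), put $y_j=2^jc(G_j)$ for the classes in $E$. By (5),
$$Q(E)\le4\sum_{j,j'}2^{-|j-j'|}y_jy_{j'}\le12\sum_jy_j^2.$$
The last step uses $2y_jy_{j'}\le y_j^2+y_{j'}^2$ and $\sum_{k\in\mathbb Z}2^{-|k|}=3$. Finally, $y_j^2\le c(G_j)\bar L(G_j)$. ∎

**Lemma 3.** *Every non-empty ordered set $E\subset[b]$ has an initial segment $A$ with $\bar L(A),\bar L([b]\setminus A)\ge\bar L(E)/4$.*

*Proof.* Every block has $\bar L_i\le\bar L([b])/2$. This is immediate if no constant is capped. If one is capped, it equals the sum of the others, which gives the same conclusion. Take the shortest initial segment $A$ with $\bar L(A)\ge\bar L(E)/4$. Then $\bar L(A)\le\frac34\bar L([b])$, so its complement has weight at least $\bar L([b])/4$. ∎

### B.3 Lemma 4 and Its Proof

The following fact is standard in randomized lower bounds such as [17].

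**Lemma 4.** *Let $u$ be uniform on $\mathbb S^{n-1}$ and let $R<n$. Let $v_1,\dots,v_R$ be unit vectors, each a measurable function of the inner products of $u$ with the preceding ones. Then $\Pr(\max_a|\langle u,v_a\rangle|>1/8)\le64R/n$.*

*Proof.* Apply Gram–Schmidt, inserting a new direction by a fixed rule when necessary. This gives orthonormal $f_1,\dots,f_R$ with $v_a\in\operatorname{span}(f_1,\dots,f_a)$. Put $\xi_a=\langle u,f_a\rangle$. Then $f_a$ is determined by $\xi_1,\dots,\xi_{a-1}$. Given these numbers, the component of $u$ orthogonal to $f_1,\dots,f_{a-1}$ is rotation invariant, so
$$\mathbb E[\xi_a^2\mid\xi_1,\dots,\xi_{a-1}]=\frac{1-\sum_{a'<a}\xi_{a'}^2}{n-a+1}.$$
By induction, $\mathbb E\xi_a^2=1/n$. Since $\max_a\langle u,v_a\rangle^2\le\sum_a\xi_a^2$, Markov's inequality finishes the proof. ∎

### B.4 Proof of Proposition 1

The isometry $\Phi(x_1,x_2,x_3)=(x_2,x_3,(-v_1,y_1))$ preserves $F$ and moves the next block into first position. So it suffices to iterate the map "minimize block 1, then apply $\Phi$". For small $\eta>0$, consider the open set
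$$\mathcal U=\{v_2>0,\ v_3>0,\ 0<y_2<\eta,\ 0.55<y_3/y_2<0.75\}.$$
On $\mathcal U$, the slice in block 1 is $y_1^2-\beta y_1+\zeta v_1$ plus a constant, where
$$\beta=\tfrac12(y_2+y_3)-(1-v_2v_3),\qquad \zeta=y_2v_3-y_3v_2>0.$$
A minimizer must have $v_1=-\sqrt{1-y_1^2}$. The resulting function of $y_1\in[-1,1]$ is strictly convex. Its unique minimizer is interior and solves
$$y_1\Big(2+\frac{\zeta}{\sqrt{1-y_1^2}}\Big)=\beta.$$
Since $1-v_2v_3=O(y_2^2)$ and $\zeta=O(y_2)$, we get $y_1=\frac14(y_2+y_3)(1+O(\eta))$ uniformly on $\mathcal U$. For small $\eta$ this gives $0.58<y_1/y_3<0.71$.

The map therefore sends $\mathcal U$ into itself. Every point of its image has all $v_i>0$ and all $y_i\in(0,\eta)$. Such a point lies within $O(\eta)$ of $((1,0),(1,0),(1,0))$, where the Riemannian gradient has norm $2$. For small $\eta$, the gradient norm is thus at least $1$ after every step. ∎
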